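# On Singular Value and Eigenvalue Constraints Preserved by Matrix Medians

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix median minimizes a weighted sum of distances to given matrices. We ask which closed constraints on singular values or eigenvalues are inherited by at least one median whenever all data satisfy them. For real $m\times n$ matrices with $m,n\ge3$ we answer this for every unitarily invariant norm. Apart from trivial sets and the convex sets preserved by the Frobenius norm, there is exactly one example up to scaling, sign and truncation: $3\times3$ scaled rotations always have a spectral norm median which is a scaled rotation. For real symmetric $n\times n$ matrices with $n\ge3$ we give the answer for all Schatten-$p$ norms. If $p\ne2$, nontrivial examples exist only for the nuclear and the spectral norm. They arise from rank-one matrices and from scaled reflections, respectively.

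## 1 Introduction

A mean of matrices satisfies every convex constraint that the data satisfy. For medians this is much less clear. Matrix medians were introduced for the filtering of tensor-valued images by Welk et al. [11, 12]. Setzer, Steidl and Teuber [9] developed algorithms for the nuclear, Frobenius and spectral norm. They point out that Frobenius medians stay in the convex hull of the data and therefore preserve positive semi-definiteness, but they have no such statement for the other two norms. They also observe that nuclear and spectral medians of rank-one $2\times2$ matrices have almost the same eigenvectors. This led us to ask which properties of the spectrum a median inherits from its data.

By a theorem of Benítez, Fernández and Soriano [4], a normed space of dimension at least three is Euclidean if any three points have a median in their convex hull. Thus a non-Euclidean norm fails to preserve *some* convex set. This decides nothing about a prescribed set, nor about nonconvex ones. Related notions are the optimal sets of Beauzamy and Maurey [3] and the ranges of contractive linear projections, which Arazy and Friedman [1] classified in the complex Schatten classes. We are not aware of an earlier classification of the spectral constraints preserved by medians.

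In this paper, a closed set is called preserved if every finite weighted family in it has at least one median in it. We prove two classifications.

- Let $m,n\ge3$, and consider a unitarily invariant norm on $\mathbb R^{m,n}$ that is not a multiple of the Frobenius norm. Then no set defined by singular values and the sign of the determinant is preserved, except $\{0\}$, the whole space, and cones of scaled rotations for the spectral norm on $\mathbb R^{3,3}$ (Theorem 4.1).
- On symmetric $n\times n$ matrices with $n\ge3$, we list all sets defined by eigenvalues that a Schatten-$p$ norm preserves. For $p\notin\{1,2,\infty\}$ there are only trivial ones. For each of $p=1$ and $p=\infty$ there is one further type (Theorem 5.1).

The exceptional sets are nonconvex, and yet a convex program finds a median in them. For comparison, the usual averaging problems for rotations are nonconvex [7], and Fréchet means in orbit spaces are NP-hard to compute in general [8].

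Section 2 fixes the notation and proves that the sets in our lists are preserved. Section 3 provides the tools for excluding all other sets. Sections 4 and 5 contain the two classifications, and Section 6 draws conclusions.

## 2 Medians with Unitarily Invariant Norms

### 2.1 Preliminaries

Let $\mathcal V$ be either $\mathbb R^{m,n}$ with $m\ge n$ or the space $\mathrm{Sym}_n$ of real symmetric matrices, with $\langle X,Y\rangle=\operatorname{tr}X^TY$. The matrix units are denoted by $e_{jl}$. We consider a unitarily invariant norm $\|X\|=g(\sigma(X))$ with symmetric gauge function $g$, where smaller matrices and vectors are padded with zeros. As in [9], $\|\cdot\|_*$, $\|\cdot\|_{\mathcal F}$ and $\|\cdot\|_2$ are the Schatten norms for $p=1,2,\infty$.

A *family* consists of finitely many $P_i\in\mathcal V$ with weights $w_i>0$. Its *medians* are the minimizers over $\mathcal V$ of
$$E(X):=\sum_i w_i\|X-P_i\|.$$

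**Definition 2.1.** A nonempty closed set $\mathcal C\subset\mathcal V$ is *preserved* if every family in $\mathcal C$ has a median in $\mathcal C$. A subset of $\mathbb R^{m,n}$ is *invariant* if it is stable under $X\mapsto UXV^T$ for $U\in SO(m)$, $V\in SO(n)$. A subset of $\mathrm{Sym}_n$ is *invariant* if it is stable under orthogonal conjugation.

We use the following standard facts, see [5].

- The singular values of a submatrix are bounded by the corresponding ones of the matrix. Hence deleting rows and columns does not increase the norm. For Schatten norms with $p<\infty$ it strictly decreases the norm unless all deleted entries vanish.
- Passing to the diagonal or to a block diagonal part does not increase the norm.
- Let $\sigma$ have distinct positive entries and let $\gamma=\nabla g(\sigma)$ exist. Then the norm is differentiable at $U\operatorname{diag}(\sigma)V^T$ with gradient $U\operatorname{diag}(\gamma)V^T$, see [10].

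For $z,\xi\in\mathbb C$ let
$$[z,\xi]:=\begin{pmatrix}\operatorname{Re}(z+\xi)&\operatorname{Im}(\xi-z)\\ \operatorname{Im}(z+\xi)&\operatorname{Re}(z-\xi)\end{pmatrix}$$
be the matrix of $\zeta\mapsto z\zeta+\xi\bar\zeta$. It is symmetric exactly for real $z$, in which case these are essentially the coordinates of [9, (26)]. Its singular values are $|z|+|\xi|$ and $\big||z|-|\xi|\big|$, so that
$$\|[z,\xi]\|_2=|z|+|\xi|,\qquad \|[z,\xi]\|_*=2\max\{|z|,|\xi|\}.\tag{1}$$
Left and right rotations change the arguments of $z$ and $\xi$ independently, and conjugation by a rotation changes only that of $\xi$. By convexity, $\|[z,\xi]\|$ is nondecreasing in $|z|$ and in $|\xi|$.

**Proposition 2.2.** *A closed set that is not contained in a line is preserved by the Frobenius norm if and only if it is convex.*

**Proof:** Sufficiency is the convex hull property [9, Proposition 3.5]. Conversely, let $P_1,P_2,P_3\in\mathcal C$ be non-collinear and $X=\sum\beta_iP_i$ with $\beta_i>0$, $\sum\beta_i=1$. For $w_i=\beta_i\|X-P_i\|_{\mathcal F}$ we have $\nabla E(X)=0$, and $E$ is strictly convex [9, Proposition 3.4]. Hence $X\in\mathcal C$. By closedness the sides of the triangle belong to $\mathcal C$. □

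### 2.2 Three Preserved Cones

For $\rho\in(0,\infty]$, let $t$ run through the real numbers in $[0,\rho]$ and $u$ through the unit vectors of $\mathbb R^n$, $n\ge2$. We set
$$\mathcal R_\rho:=\{tR:R\in SO(3)\},\qquad \mathcal P_\rho:=\{t\,uu^T\},\qquad \mathcal H_\rho:=\{t(2uu^T-I)\}.$$
Let $\varphi$ be the rotation angle of $R$, or twice the angle between the unit vectors $u$ and $v$. For $s,t\ge0$, formula (1) gives
$$\|sI-tR\|_2=\|s\,vv^T-t\,uu^T\|_*=\|s(2vv^T-I)-t(2uu^T-I)\|_2=|s-te^{\mathrm i\varphi}|.\tag{2}$$

**Proposition 2.3.**

i) *The spectral norm on $\mathbb R^{3,3}$ preserves $\mathcal R_\rho$.*

ii) *The nuclear norm on $\mathrm{Sym}_n$ preserves $\mathcal P_\rho$.*

iii) *The spectral norm on $\mathrm{Sym}_n$ preserves $\mathcal H_\rho\cup\{cI:c\in Z\}$ for every closed $Z\subset\mathbb R$.*

**Proof:** First let $\rho=\infty$ and $Z=\mathbb R$. For each $X$ we construct $X'$ in the set such that $\|X'-P\|\le\|X-P\|$ for all $P$ in the set.

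i) Write $X=U\operatorname{diag}(s_1,s_2,s_3)V^T$ with $U,V\in SO(3)$ and $s_1\ge s_2\ge|s_3|$, and put $X':=s_2UV^T$. We may assume $U=V=I$. For $P=tR$, compress $X$ to the plane orthogonal to the axis of $R$. This gives a symmetric matrix $[z,\xi]$ whose eigenvalues $z\pm|\xi|$ enclose $s_2$ by interlacing. Therefore
$$\|X-P\|_2\ge|z-te^{\mathrm i\varphi}|+|\xi|\ge|s_2-te^{\mathrm i\varphi}|=\|X'-P\|_2.$$

In ii) and iii), let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X$ and $v$ a unit eigenvector for $\lambda_1$. The compression of $X$ to a plane containing $v$ and $u$ is $\operatorname{diag}(\lambda_1,\mu)$ with $\mu\ge\lambda_n$.

ii) Put $a:=2\lambda_1-\operatorname{tr}X$ and $X':=\max\{a,0\}\,vv^T$. For $P=tuu^T$, passing to the block diagonal part yields
$$\|X-P\|_*\ge|\lambda_1-\mu-te^{\mathrm i\varphi}|+|\operatorname{tr}X-\lambda_1-\mu|\ge|a-te^{\mathrm i\varphi}|.$$
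This settles $a\ge0$. For $a<0$ we use $\|X-P\|_*\ge(t-u^TXu)+(\operatorname{tr}X-u^TXu)\ge t$.

iii) If $X$ is definite, put $X':=cI$, where $c$ is the eigenvalue closest to zero. Its distances to $t(2uu^T-I)$ and $c'I$ are $|c|+t$ and $|c-c'|$, and those of $X$ are at least as large. Otherwise put $a:=\min\{\lambda_1,-\lambda_n\}$ and $X':=a(2vv^T-I)$. Since $a$ lies between $\lambda_1$ and $-\mu$, we obtain for $P=t(2uu^T-I)$ that
$$\|X-P\|_2\ge\big|\tfrac{\lambda_1+\mu}2\big|+\big|\tfrac{\lambda_1-\mu}2-te^{\mathrm i\varphi}\big|\ge|a-te^{\mathrm i\varphi}|.$$
Moreover, $\|X'-c'I\|_2=a+|c'|\le\|X-c'I\|_2$.

For finite $\rho$, reducing the scale of $X'$ to $\rho$ increases none of these distances. For general $Z$, the function $c\mapsto E(cI)$ is piecewise linear and attains its minimum at $0$ or at a scalar datum. □

The map in ii) is a relative of the retraction $X\mapsto(\lambda_1-\lambda_2)vv^T$ of Balan and Zou [2], who bound its Lipschitz constant in the nuclear norm by $7$.

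**Remark 2.4. (Structure tensors)** By (2) and Proposition 2.3, $xx^T$ is a nuclear median of the matrices $p_ip_i^T$ if and only if $2xx^T-|x|^2I$ is a spectral median of the matrices $2p_ip_i^T-|p_i|^2I$. For $n=2$ we have $p_ip_i^T=[|\xi_i|,\xi_i]$. By (1), the $\xi$-components of both the nuclear and the spectral medians of these matrices are exactly the minimizers of $\sum w_i|\xi-\xi_i|$; for the nuclear norm take $z=|\xi|$. If this minimizer is unique, the agreement of eigenvectors observed in [9, Subsection 5.2] is therefore exact.

## 3 Necessary Conditions

In this section $\mathcal C$ is invariant and preserved.

### 3.1 Tangents and Normals

Fix $X_0\in\mathcal C$. The *tangent cone* $\mathcal T$ consists of all $P$ with $\operatorname{dist}(X_0+tP,\mathcal C)=o(t)$ as $t\downarrow0$. We call $A$ a *normal* if $\langle A,X-X_0\rangle\le o(\|X-X_0\|)$ for $X\in\mathcal C$. If $X_0$ is a Frobenius nearest point of $\mathcal C$ to $Y$, then $Y-X_0$ is a normal. Hence points with a nonzero normal are dense in the boundary of $\mathcal C$.

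Let $\mathcal O$ be the space of all $KX_0+X_0K'$ with skew-symmetric $K,K'$, where $K'=-K$ in the symmetric setting. Multiplication by $e^{tK}$ and $e^{tK'}$ shows that $\mathcal T+\mathcal O\subset\mathcal T$. In particular, normals are orthogonal to $\mathcal O$.

**Lemma 3.1.** *Every family in $\mathcal T$ has a median $Y$ with $\langle A,Y\rangle\le0$ for all normals $A$. If the median is unique, it lies in $\mathcal T$.*

**Proof:** Choose $P_i(t)\to P_i$ with $X_0+tP_i(t)\in\mathcal C$, and a median $X_0+tY(t)\in\mathcal C$ of these points. The $Y(t)$ are medians of the $P_i(t)$ and remain bounded. Their cluster points are medians of the $P_i$ and satisfy the inequalities. If the median is unique, then $Y(t)$ converges to it. □

For $L\subset\{1,\dots,n\}$ let $A_L$ be the principal submatrix of $A$, and restrict the norm to matrices supported in $L\times L$. For a linear space $T$ of such matrices, let $\mathcal G(T)$ be the span of the gradients of the restricted norm at its points of differentiability in $T$. Every orthogonal map that preserves $T$ and the norm also preserves $\mathcal G(T)$. The next lemma is in the spirit of Calvert's description of contractive projections by the duality map [6].

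**Lemma 3.2.** *Let $T\subset\mathcal T$ and let $A$ be a normal. Suppose that $A$ is supported in $L\times L$ or that the norm is a Schatten norm with $p<\infty$. If $A_L\in\mathcal G(T)$, then $A_L=0$.*

**Proof:** The gradient is odd, so we can write $A_L=\sum w_iG_i$ with $w_i>0$ and gradients $G_i$ at points $P_i\in T$. The restricted functional $E$ of this family has gradient $-A_L$ at $0$. If $A_L\ne0$, every median $Y$ thus satisfies
$$E(0)>E(Y)\ge E(Y_L)\ge E(0)-\langle A_L,Y_L\rangle.$$
Under the second assumption, $Y$ is supported in $L\times L$. In both cases $\langle A,Y\rangle=\langle A_L,Y_L\rangle>0$, contrary to Lemma 3.1. □

### 3.2 Families of Four Matrices

For $r\in(0,1)$ and $\theta\in(0,\pi/2)$, let $\zeta_1,\dots,\zeta_4$ be the points where the lines $r+\mathbb Re^{\pm\mathrm i\theta}$ meet the unit circle. The triangle inequality along the two chords shows that $r$ is the unique minimizer of $\sum|\zeta-\zeta_i|$. Put $d_i:=|r-\zeta_i|$ and $\delta:=\min d_i$. Then $\delta^2+2r\delta\cos\theta=1-r^2$, so that
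$$1-r<\delta<1,\qquad\lim_{\theta\to0}\delta=1-r,\qquad\lim_{r\to1}\frac{\delta}{1-r}=\frac1{\cos\theta}.\tag{3}$$
Unless stated otherwise, $\theta=\pi/4$.

Let $[z_0,\xi_0]\oplus D\in\mathcal C$ with $\xi_0\ne0$. Its *$\xi$-family* consists of the matrices $P_i:=[z_0,\xi_0\zeta_i]\oplus D\in\mathcal C$ with unit weights. In $\mathbb R^{m,n}$ there is also a *$z$-family* if $z_0\neq0$. For it, the next lemma holds with the two coordinates interchanged. We write $\kappa:=g(1,1)$.

**Lemma 3.3.** *A matrix $X$ with leading block $[z,\xi]$ is a median of the $\xi$-family if and only if*
$$\xi=r\xi_0\quad\text{and}\quad\|X-P_i\|=\kappa|\xi_0|d_i,\quad i=1,\dots,4.\tag{4}$$
*For Schatten norms and $\xi_0=1$, the medians are the following matrices in $\mathcal V$:*

- *$[z,r]\oplus D$ with $|z-z_0|\le\delta$, if $p=1$;*
- *$[z_0,r]\oplus D$, if $1<p<\infty$;*
- *$[z_0,r]\oplus W$ with $\|W-D\|_2\le\delta$, if $p=\infty$.*

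**Proof:** We have
$$\|X-P_i\|\ge\|[z-z_0,\xi-\xi_0\zeta_i]\|\ge\kappa|\xi-\xi_0\zeta_i|,$$
with equality throughout for $[z_0,r\xi_0]\oplus D$. Summation gives (4).

For Schatten norms, the second inequality is an equality exactly for $z=z_0$ if $p>1$, and for $|z-z_0|\le d_i$ if $p=1$. For $p<\infty$, equality in the first means that $X-P_i$ vanishes outside the block. For $p=\infty$, the block is $d_i$ times an orthogonal matrix. Equality then means that the other entries in its rows and columns vanish and that $\|W-D\|_2\le d_i$. □

If several families have a common median, the medians of their union are precisely the common ones. In this case $\mathcal C$ contains a common median. We need one more observation of this kind.

**Lemma 3.4.** *Let $\mathcal M$ be the set of medians of a family in $\mathcal C$, and suppose that $\mathcal M\cap\mathcal C=\{\hat X\}$. Then $\hat X$ is a nearest point of $\mathcal M$ to every $Q\in\mathcal C$.*

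**Proof:** Add $Q$ with weight $\varepsilon$ and take a median $X_\varepsilon\in\mathcal C$. Comparison with any $X\in\mathcal M$ gives $\|X_\varepsilon-Q\|\le\|X-Q\|$ and $E(X_\varepsilon)\to\min E$ as $\varepsilon\to0$. Hence $X_\varepsilon\to\hat X$. □

## 4 Singular Value Constraints

**Theorem 4.1.** *Let $m\ge n\ge3$, let $\|\cdot\|$ be a unitarily invariant norm on $\mathbb R^{m,n}$, and let $\mathcal C$ be a nonempty closed invariant set other than $\{0\}$ and $\mathbb R^{m,n}$. Then $\mathcal C$ is preserved if and only if one of the following holds:*

i) *The norm is a multiple of the Frobenius norm and $\mathcal C$ is convex.*

ii) *We have $m=n=3$, the norm is a multiple of the spectral norm, and $\mathcal C=\mathcal R_\rho$ or $\mathcal C=-\mathcal R_\rho$ for some $\rho\in(0,\infty]$.*

**Proof:** By Propositions 2.2 and 2.3 it remains to prove ii) for a preserved set and a norm that is not a multiple of the Frobenius norm. We may scale $\mathcal C$ and multiply it by fixed orthogonal matrices. Thus any given $X_0\in\mathcal C$ may be taken as $\operatorname{diag}(s)$ with $s_j\ge0$ in any order. Then $\mathcal O$ contains $e_{jl}$ if $s_j\ne s_l$, and $e_{jl}-e_{lj}$ if $s_j+s_l>0$.

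We shall use the following test matrices. For $\sigma_1>\sigma_2>0$ and $0<k\le\sigma_1-\sigma_2$, choose $z,\xi$ with real part $k/2$ and
$$|z|=\frac{\sigma_1+\sigma_2}2,\qquad|\xi|=\frac{\sigma_1-\sigma_2}2.$$
Then $B:=[z,\xi]$ has diagonal $(k,0)$ and singular values $\sigma_1,\sigma_2$. Replacing the singular values by $\gamma_1,\gamma_2$ turns $B$ into $\big[\frac{\gamma_1+\gamma_2}{\sigma_1+\sigma_2}z,\frac{\gamma_1-\gamma_2}{\sigma_1-\sigma_2}\xi\big]$. Suppose that $P$ has $B$ as a direct summand in rows $1,3$ and columns $2,3$. Then its gradient $G$ satisfies
$$G_{12}=k\,\frac{\gamma_1\sigma_1-\gamma_2\sigma_2}{\sigma_1^2-\sigma_2^2},\qquad G_{33}=k\,\frac{\gamma_2\sigma_1-\gamma_1\sigma_2}{\sigma_1^2-\sigma_2^2}.\tag{5}$$

**1. Every matrix in $\mathcal C$ has a repeated singular value.** The matrices with distinct singular values form an open dense set. It is connected, being the image of $SO(m)\times SO(n)\times\{s_1>\dots>s_{n-1}>|s_n|\}$. If it met $\mathcal C$, it would contain a boundary point of $\mathcal C$, and hence a point $X_0=\operatorname{diag}(s)$ with a normal $A\ne0$.

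Since $A\perp\mathcal O$, the matrix $A$ is diagonal, except possibly for entries $A_{lj}$ with $l>n$ and $s_j=0$. These can be rotated into position $(j,j)$ without changing $X_0$. The space $T$ of $n\times n$ matrices with zero diagonal lies in $\mathcal O$.

Let $\sigma$ be a point of differentiability of $g$ with distinct positive entries and $\sigma_1>\sigma_2$. Complete $B$ to a matrix $P\in T$ by placing $\sigma_3,\dots,\sigma_n$ at the positions $(2,4),(4,5),\dots,(n,1)$, or at $(2,1)$ if $n=3$. The space $\mathcal G(T)$ is stable under sign changes of rows and columns and under simultaneous permutations. If $G_{33}\ne0$, it therefore contains all diagonal matrices, contrary to Lemma 3.2.

By (5) and the symmetry of $g$, the gradient $\nabla g(\sigma)$ is parallel to $\sigma$ almost everywhere. Hence the locally Lipschitz function $g(\sigma)/|\sigma|$ is constant, which we have excluded.

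From now on, $X_0=\operatorname{diag}(s)\in\mathcal C$ has maximal rank and, subject to this, a maximal number of distinct singular values. Near $X_0$, the members of $\mathcal C$ have the same rank and the same multiplicities. Let $J$ be the index set of one singular value $a$. First order perturbation theory gives for $X_0+H\in\mathcal C$ that
$$\begin{aligned}H_J+H_J^T&\in\mathbb RI+O(\|H\|^2)&&\text{if }a>0,\\ H_J&=O(\|H\|^2)&&\text{if }a=0.\end{aligned}\tag{6}$$

**2. The rank of $X_0$ is at least two.** Otherwise we may take $X_0=[1,1]\oplus0$, and the leading block of every member of $\mathcal C$ satisfies $|z|=|\xi|$. A median of the $z$-family in $\mathcal C$ then has $z=r$ and $|\xi-1|\ge1-r$. By (4), $\|[\delta,1-r]\|\le\kappa\delta$. Letting $\theta\to0$ gives $\|[1,1]\|=\kappa$, and thus $\|[z,\xi]\|=\kappa\max\{|z|,|\xi|\}$.

By (3) and (4), for $r'\ne r$ close to $r$ the matrix $[r,r']\oplus0$ is a common median of the $z$-family for $r$ and the $\xi$-family for $r'$. All common medians have the invertible leading block $[r,r']$, a contradiction.

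**3. All singular values of $X_0$ are equal.** Suppose not. By Steps 1 and 2 we can arrange that either $s_1=s_2>0$ and $s_3\ne s_1$, or $s_1,s_2>0$ and $s_3=0$. By (6), $A=e_{12}+e_{21}$ is a normal in the first case, and $A=e_{33}$ in the second. In both cases $\mathcal O$ contains
$$T:=\{P\in\mathbb R^{3,3}:P_{11}=P_{22}=P_{33}=0,\ P_{21}=-P_{12}\}.$$
This space is stable under transposition and under sign changes of the third row or column. Hence for every gradient $G$ at a point of $T$, the space $\mathcal G(T)$ contains $G_{33}e_{33}$ and the symmetric part of the leading $2\times2$ block of $G$.

Let $g_3$ be the restriction of $g$ to $\mathbb R^3$. Take a point of differentiability $\sigma$ with distinct positive entries in
$$\Omega:=\{\sigma\ge0:\sigma_1\ge\sigma_2+\sigma_3\},$$
and put $\gamma=\nabla g_3(\sigma)$ and $t_j:=\gamma_j/\sigma_j$. Complete $B$ with $k=\sigma_3$ by $P_{21}=-\sigma_3$. Then $P\in T$, $G_{21}=-\gamma_3$ and $G_{11}=G_{22}=0$. Lemma 3.2 and (5) give
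$$t_3(\sigma_1^2-\sigma_2^2)=t_1\sigma_1^2-t_2\sigma_2^2\quad\text{in the first case},\qquad t_1=t_2\quad\text{in the second}.$$
The same holds with the indices $2$ and $3$ interchanged. In the first case, subtraction yields $(t_3-t_2)(\sigma_1^2-\sigma_2^2-\sigma_3^2)=0$. Thus $t_1=t_2=t_3$ in both cases.

After scaling the norm we therefore have $g_3(\sigma)=|\sigma|$ on $\Omega$, and $\kappa=\sqrt2$. By convexity, $g_3(\tau)\ge\langle\tau,\sigma\rangle/|\sigma|$ for all $\tau$ and all $\sigma\in\Omega\setminus\{0\}$.

This makes the median of every $\xi$-family unique. Indeed, let $X$ be a median, $d:=|\xi_0|d_1$ and $\tau:=\sigma(X-P_1)$ in decreasing order. Then $\tau_1+\tau_2\ge2d$ by (1), and $g(\tau)=\sqrt2d$ by (4). The choice $\sigma=(1+h,1-h,2h)$ gives
$$\tau_1+\tau_2+h(\tau_1-\tau_2+2\tau_3)\le2d\sqrt{1+3h^2},\qquad0\le h\le1.$$
Hence $\tau=(d,d,0,\dots,0)$. Comparing the Frobenius norms of $X-P_1$ and of its leading block, we find $X=[z_0,r\xi_0]\oplus D$.

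Apply this, with $r$ close to $1$, to a block $\operatorname{diag}(s_j,s_l)$ of $X_0$, where $s_j$ is repeated and $s_l\ne s_j$. The median lies in $\mathcal C$ and arises from $X_0$ by moving $s_j$ and $s_l$ slightly towards each other. Its rank is not smaller and it has more distinct singular values. This contradicts the choice of $X_0$.

**4. We have $m=n=3$.** We may now take $X_0=I$, padded with zero rows. Every member of $\mathcal C$ of full rank has equal singular values. By (6), the diagonal entries of $I+H\in\mathcal C$ agree up to $O(\|H\|^2)$.

Fix $\theta$, let $\eta:=1-r\to0$, and take a median $X\in\mathcal C$ of the $z$-family in the coordinates $1,2$. By (4) we have $X=I+O(\eta)$, and all its diagonal entries equal $r+O(\eta^2)$. For $\zeta_i=r+\delta e^{\mathrm i\theta}$, all diagonal entries of $P_i-X$ equal $\eta+o(\eta)$ by (3). Hence
$$\kappa\delta\ge(\eta+o(\eta))\,g(1,\dots,1).$$
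Letting $\eta\to0$ and then $\theta\to0$ gives
$$g(1,\dots,1)=g(1,1).\tag{7}$$
By (4), every matrix $rI_2\oplus W$ with $\|W-D\|_2\le\delta$ is then a median of this family.

Suppose that $n\ge4$. Put $r':=1-1.2\eta$ and $\theta=\pi/4$. For small $\eta$, (3) shows that $\operatorname{diag}(r,r,r',r',1,\dots,1)$ is a common median of the $z$-families for $r$ in the coordinates $1,2$ and for $r'$ in the coordinates $3,4$. Every common median is $I+O(\eta)$ and satisfies $X_{11}+X_{22}=2r$ and $X_{33}+X_{44}=2r'$. It cannot lie in $\mathcal C$, a contradiction.

Suppose that $m>n$. Consider the four matrices in $\mathcal C$ that arise from $I$ by replacing its $j$th column with $\operatorname{Re}\zeta_i\,e_j+\operatorname{Im}\zeta_i\,e_m$. The proof of (4), applied to a $2\times1$ submatrix, shows that their medians are characterized by
$$X_{jj}=r,\qquad X_{mj}=0,\qquad\|X-P_i\|=g(1)d_i.$$
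The argument for (7) now gives $g(1,\dots,1)=g(1)$, so the norm is a multiple of the spectral norm. Then $\operatorname{diag}(r,r',1,\dots,1)$ is a common median for $j=1$ with $r$ and for $j=2$ with $r'$. We reach the same contradiction.

**5. The case $m=n=3$.** Normalize $g(1,1,1)=g(1,1)=1$. The matrix $rI$ is a common median of the $z$-families in all three coordinate planes. A common median in $\mathcal C$ is symmetric and has diagonal $(r,r,r)$. For $r$ near $1$ it is positive definite with equal singular values, so it equals $rI$. By scaling and closedness, $\mathcal C$ contains the segment from $0$ to $tI$ whenever $t>0$ and $tI\in\mathcal C$.

At the point $I/2$, the tangent cone thus contains the space $S$ of all $tI+K$ with skew-symmetric $K$. By (6), all traceless symmetric matrices are normals. By Lemma 3.1, every family in $S$ has a median in $S$. On $S$ the norm is the Euclidean norm $(t^2+\|K\|_{\mathcal F}^2/2)^{1/2}$. Consider the four matrices
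$$I\pm\varepsilon(e_{23}-e_{32}),\qquad-I\pm\varepsilon(e_{13}-e_{31})$$
with unit weights. They have equal length and sum zero. Hence $0$ is a median, and $\min E=4\sqrt{1+\varepsilon^2}$.

Put $h:=\varepsilon^2/4$. Each of the four differences to $\operatorname{diag}(-h,h,0)$ has singular values $(1+2h,1+h,1+h)+O(h^2)$. Therefore
$$\sqrt{1+4h}\le1+h+h\,g(1)+O(h^2).$$
This gives $g(1)=1=g(1,1,1)$, so the norm is the spectral norm.

By Lemma 3.3, the medians of the $z$-family of $I$ are the matrices $\operatorname{diag}(r,r,t)$ with $|t-1|\le\delta$. Since $\delta<1$, only $t=r$ gives a member of $\mathcal C$, and $r$ is interior to this interval. Lemma 3.4 implies
$$|r-q_3|\le\max\{|r-q_1|,|r-q_2|\}\qquad\text{whenever }\operatorname{diag}(q)\in\mathcal C.$$
Let $Q\in\mathcal C\setminus\{0\}$ have signed singular values $s_1\ge s_2\ge|s_3|$. The choice $q=(s_2,-s_3,-s_1)$ forces $s_3=s_1$, that is, $Q\in s_1SO(3)$. Hence $\mathcal C=\mathcal R_\rho$ for some $\rho$. Undoing the multiplication by orthogonal matrices gives ii). □

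## 5 Eigenvalue Constraints

Closed subsets of $\mathbb RI$ are always preserved. Indeed, for scalar data we may replace $X$ by $\frac1n(\operatorname{tr}X)I$, and a one-dimensional median can be chosen among the data.

**Theorem 5.1.** *Let $n\ge3$ and $1\le p\le\infty$. Let $\mathcal C\subsetneq\mathrm{Sym}_n$ be closed, invariant and not contained in $\mathbb RI$. Then $\mathcal C$ is preserved by the Schatten-$p$ norm if and only if one of the following holds, with $a\in\mathbb R$, $\epsilon\in\{-1,1\}$ and $\rho\in(0,\infty]$:*

i) *$p=2$ and $\mathcal C$ is convex.*

ii) *$p=1$ and $\mathcal C=aI+\epsilon\mathcal P_\rho$.*

iii) *$p=\infty$ and $\mathcal C=(aI+\epsilon\mathcal H_\rho)\cup\{cI:c\in Z\}$ for a closed set $Z\subset\mathbb R$.*

**Proof:** The maps $X\mapsto aI+bX$ with $b\ne0$ take preserved invariant sets to such sets. By Propositions 2.2 and 2.3 it remains to prove necessity for $p\ne2$.

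**1. A point $X_0\in\mathcal C$ with three or more distinct eigenvalues has no nonzero normal.** A normal $A$ is orthogonal to $\mathcal O$ and hence commutes with $X_0$. We may take both to be diagonal. Every index belongs to a triple $L$ on which the entries of $X_0$ are distinct. The space $T$ of symmetric matrices on $L\times L$ with zero diagonal lies in $\mathcal O$.

The space $\mathcal G(T)$ is stable under conjugation by signed permutations. It therefore contains all diagonal matrices on $L$ as soon as one gradient has nonzero trace and a nonconstant diagonal. Consider
$$P=\begin{pmatrix}0&1&b\\1&0&b\\b&b&0\end{pmatrix},\qquad2b^2=s(1+s),\quad s>0,$$
with eigenvalues $1+s,-s,-1$. The gradient is a positive multiple of $\phi(P)$. Here $\phi(x)=\operatorname{sgn}(x)|x|^q$ with $q:=p-1$ if $p<\infty$, while for $p=\infty$ the function $\phi$ takes the values $1,0,0$ at these eigenvalues.

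For $s\ne1$ write $\phi(P)=c_0I+c_1P+c_2P^2$. The diagonal of $P^2$ is not constant, so we need $c_2\ne0$ and $\operatorname{tr}\phi(P)\ne0$. Both are clear for $p=\infty$. For $p<\infty$ let $s\to1$. The trace tends to $2^q-2\ne0$. Further, $c_2=0$ means
$$\frac{1-s^q}{1-s}=\frac{(1+s)^q+1}{2+s},$$
which in the limit becomes $3q=2^q+1$. By strict convexity, its only solutions are $q=1$ and $q=3$. Thus a suitable $s$ exists unless $p=4$.

For $p=4$, take $s=1$ and the family of all conjugates of $P$ by signed permutations. Its median is unique and supported in $L\times L$, so it is a multiple of $I_L$. It is nonzero because $\operatorname{tr}\phi(P)\ne0$. Lemma 3.1, applied to this family and its negative, gives $T+\mathbb RI_L\subset\mathcal T$. We replace $T$ by this larger space. It contains $I_L+e_{12}+e_{21}$, where the gradient has a diagonal proportional to $(4,4,1)$, as required.

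For $p<\infty$, Lemma 3.2 now gives $A_L=0$ for all triples $L$ as above. For $p=\infty$, the norm is differentiable on all of $\mathrm{Sym}_n$ at the matrices used, with the same gradients. Then $A\in\mathcal G(\mathcal O)$, and Lemma 3.2 applies with the full index set. In both cases $A=0$.

**2. Every member of $\mathcal C$ has at most two distinct eigenvalues.** By Step 1 this is true for the boundary points. The matrices with $n$ distinct eigenvalues form a dense connected set which misses the boundary. Since $\mathcal C\ne\mathrm{Sym}_n$, this set is disjoint from $\mathcal C$. Hence every point of $\mathcal C$ is a boundary point.

We normalize a nonscalar member of $\mathcal C$ to $U=\operatorname{diag}(1,-1)\oplus D$, where $D$ is diagonal with entries $\pm1$, and use its $\xi$-family. For $1<p<\infty$, the unique median $\operatorname{diag}(r,-r)\oplus D$ has at least three distinct eigenvalues. So only $p=1$ and $p=\infty$ remain.

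**3. The case $p=1$.** The medians are $\operatorname{diag}(z+r,z-r)\oplus D$ with $|z|\le\delta$. If $D$ contains both signs, each of them has at least three distinct eigenvalues. After replacing $\mathcal C$ by $-\mathcal C$ if necessary, we thus have $D=-I$.

Since $\delta<1$, the only median in $\mathcal C$ is the one with $z=r-1$, which is interior to $[-\delta,\delta]$. Hence $-I+2r\,uu^T\in\mathcal C$ for all $r\in(0,1)$. Lemma 3.4 with $Q=-I+\operatorname{diag}(q)\in\mathcal C$ shows that $y=0$ minimizes $|2r+y-q_1|+|y-q_2|$ locally. Therefore
$$(2r-q_1)\,q_2\ge0\qquad\text{for all }r\in(0,1)$$
and all orderings of $q$. In particular $q_1q_2\le0$, so a repeated entry of $q$ is zero. As $n\ge3$ and $q$ takes at most two values, at most one entry is nonzero. Choosing $q_1=0$ shows that this entry is positive.

Thus $\mathcal C+I\subset\mathcal P_\infty$. By the above, this set contains the segment from $0$ to each of its points, and ii) follows.

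**4. The case $p=\infty$.** The medians are $\operatorname{diag}(r,-r)\oplus W$ with $\|W-D\|_2\le\delta$. If $D$ contains both signs, we use a second $\xi$-family in a disjoint coordinate plane, with $r'\ne r$ close to $r$. By (3) the two families have a common median. All common medians have the four eigenvalues $\pm r,\pm r'$, contrary to Step 2.

Hence every nonscalar member of $\mathcal C$ has eigenvalues $\alpha,\beta,\dots,\beta$ with $\alpha\ne\beta$, and we may assume $D=-I$. Since $\delta<1$, the only median in $\mathcal C$ has $W=-rI$, which is interior to the ball of admissible $W$. Thus $rU\in\mathcal C$, and Lemma 3.4 gives
$$|r+q_3|\le\max\{|r-q_1|,|r+q_2|\}\qquad\text{whenever }\operatorname{diag}(q)\in\mathcal C,\ 0<r<1.$$
Let $Q\in\mathcal C$ be nonscalar. The choice $(q_1,q_2,q_3)=(\beta,\beta,\alpha)$ with $r\to0$ shows $|\alpha|\le|\beta|$. The choice $(\beta,\alpha,\beta)$ then excludes $\beta>0$. Hence $\beta<\alpha\le-\beta$, that is,
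$$Q=cI+t(2uu^T-I)\qquad\text{with }t>0,\ c\le0.$$
The normalization $X\mapsto(X-cI)/t$ interchanges the roles of $Q$ and $U$ and gives $c\ge0$. So all nonscalar members lie in $\mathcal H_\infty$, and $\mathcal C$ contains the segment from $0$ to each of them. This proves iii). □

**Remark 5.2. (Dimension two)** The assumption $n\ge3$ is needed in both theorems. The norm of $[z,\xi]$ is monotone in $|\xi|$. Hence every unitarily invariant norm preserves the invariant set $\{[z,\xi]:|\xi|\le1\}$, both in $\mathbb R^{2,2}$ and in $\mathrm{Sym}_2$.

## 6 Conclusions

We have determined the closed invariant sets preserved by matrix medians in dimension at least three. On general real matrices this was done for all unitarily invariant norms, and on symmetric matrices for all Schatten norms.

In these dimensions, a Schatten median with $p\ne2$ preserves neither positive semi-definiteness nor a prescribed trace. A unitarily invariant norm that is not a multiple of the Frobenius norm preserves no bound on the rank below $n$, no determinant condition $\det X\ge0$, and not even its own unit ball. Up to signs, shifts, truncation and added scalar matrices, the only nontrivial survivors are scaled rotations of $\mathbb R^3$ and scaled reflections for the spectral norm, and rank-one positive semi-definite matrices for the nuclear norm. For these cones, any median computed by the convex methods of [9] is turned into one in the cone by a single singular value or eigenvalue decomposition, as in the proof of Proposition 2.3.

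We have not classified the preserved sets of symmetric matrices for unitarily invariant norms outside the Schatten family, nor those for $n=2$.
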